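# Reward Recovery without Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) asks for a reward that explains an expert. General methods that avoid reinforcement learning (RL) either return only a policy, or first learn the expert's policy or values, which can be as hard as RL. We show that the reward can be recovered even when the policy cannot. In every reversible environment with trembling-hand noise, we find a reward that rationalizes a maximum-entropy expert in time polynomial in the reward dimension $d$, the horizon $T$ and the inverse accuracy $1/\epsilon$, for any fixed action count, reward scale and noise level. The bound is independent of the number of states and needs no policy class, value class or coverage assumption. Learning a good policy in these environments can take exponentially many queries. For arbitrary dynamics in which the agent can wait and actions sometimes fail, we need $(dT/\epsilon)^{O(\log^2(1/\kappa))}$ demonstrations, where $\kappa$ is the expert's smallest action probability, and never more than quasi-polynomially many. We prove that this exponent is optimal for reward estimation without exponential search.

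## 1. Introduction

IRL seeks a reward under which observed behavior is optimal (Rust, 1987; Ng and Russell, 2000). Its standard algorithms solve an RL problem for every candidate reward. Swamy et al. (2023) asked whether this inner loop can be removed, and showed that resetting the learner to expert states eliminates global exploration.

What their algorithms guarantee is a *policy*. Yet they give three reasons to want a *reward*: a small reward class can stand in for a large policy class, a reward transfers to new problems, and optimizing it gives error linear in the horizon. Their bounds for reset-based methods depend on the size of a policy class, do not concern the reward, and are quadratic in the horizon. So the literal question remains: *can the reward itself be found without RL?*

The classical route is to estimate the expert's action probabilities and invert the Bellman equation (Hotz and Miller, 1993). Suppose, though, that each demonstration takes place in a new maze. Predicting the expert's next action then means solving that maze.

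We get around this with one observation: ***a noisy expert resets itself.*** Now and then, noise returns it to a state it has just left, and it chooses again. These repeats are far too few to estimate the policy at any state. Pooled across demonstrations, they give unbiased estimates of polynomials in the action probabilities, and that is enough to determine the reward.

We make four contributions.

**1. We show that IRL is exponentially easier than RL in reversible environments.** With trembling-hand noise, our algorithm `LAPS` finds a rationalizing reward in polynomial time (Theorem 3.9). Matching the expert takes $2^{\Omega(T)}$ queries in the worst case, even given the true reward and any number of demonstrations (Theorem 3.3).

**2. We extend the algorithm to irreversible dynamics.** It suffices that each state lie on a short cycle that can be followed both by accident and on purpose (Theorem 3.8).

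**3. We determine the statistical price of not planning.** The optimal number of demonstrations is $(1/\epsilon)^{\Theta(\log^2(1/\kappa))}$ (Theorem 4.1). On the same hard instances, a learner that can plan attains the usual $1/\epsilon^2$ rate.

**4. We show that neither half of the cycle condition suffices alone** (Theorem 4.2).

## 2. Related Work

Ren et al. (2024) and Espinosa-Dice et al. (2025) extend the approach of Swamy et al. (2023) to learners without resets and to misspecified experts. Their guarantees also concern policies. Schlaginhaufen and Kamgarpour (2026) prove fast rates for reward estimation, using an objective whose evaluation requires planning.

Another family of methods replaces planning with function approximation. Some estimate choice probabilities (Hotz and Miller, 1993; Geng et al., 2020; van der Laan et al., 2025), and others estimate values (Dvijotham and Todorov, 2010; Garg et al., 2021). They require these functions to be learnable, which we do not. Levine and Koltun (2012) use a local Laplace approximation for continuous deterministic systems.

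The identity from which we start (Lemma 3.4) is an instance of finite dependence with signed weights (Arcidiacono and Miller, 2019). Our contribution is to use it without estimating the probabilities in it. The closest idea is due to Aguirregabiria, Gu and Luo (2021). They remove continuation values by conditional likelihood when the endogenous state consists of the last choice and its duration. We know of no earlier guarantee of our kind for discrete actions and general stochastic dynamics.

Our results parallel those for Ising models (Bresler, 2015) and quantum Gibbs states (Bakshi et al., 2024), where parameters can be learned at temperatures at which inference is hard. We also borrow several tools:

- unbiased estimation of polynomial approximants (Jiao et al., 2015; Wu and Yang, 2016);
- inference from the revisits of a random walk (Adelman and Enriquez, 2004);
- rational approximation with geometrically spaced poles (Newman, 1964);
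- regression in stages (Auer, 2002) and pessimism (Jin et al., 2021);
- for the lower bounds, tree MDPs (Kakade, 2003) and Stieltjes's observation that the log-normal law is not determined by its moments (see Heyde, 1963).

## 3. Accidental Resets in Inverse RL

### 3.1 Inverse RL as Reward Recovery

We consider a discounted MDP with an arbitrarily large finite state space, $A\ge2$ actions, transitions $P$ and horizon $T=1/(1-\gamma)\ge3$. The reward is
$$r=r_0+\langle\theta_E,\phi\rangle,\qquad \phi(s,a)\in\mathbb R^d,\quad\|\phi(s,a)\|\le1,\quad\|r_0\|_\infty+\|\theta_E\|\le B,$$
where $B\ge1$ and $\theta_E$ is unknown. Let
$$J(\pi,f)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\big(f(s_t,a_t)-\log\pi(a_t|s_t)\big).$$
As in maximum causal entropy IRL (Ziebart et al., 2010), the expert $\pi_E$ maximizes $J(\cdot,r)$ from every state. Write $\mathsf D\Phi(s,a)=\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\Phi(s')-\Phi(s)$. The soft Bellman equation reads
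$$\log\pi_E=r+\mathsf DV,\qquad\|V\|_\infty\le T(B+\log A).\tag{1}$$
Adding a shaping term $\mathsf D\Phi$ to a reward shifts $J$ by the same constant for all policies (Ng et al., 1999). We write $\rho_E$ for the expert's normalized discounted state-action distribution.

The learner receives $N$ independent expert trajectories. It can also make *local queries*. A query at $s$ returns $r_0$, $\phi$ and $P$ at the states within $\ell$ steps of $s$, for a constant $\ell$. Planning can take exponentially many such queries, and we want to use few.

We have two goals.

**Rationalization.** Find a reward $\hat r$ such that, for every policy $\pi$,
$$J(\pi_E,r)-J(\pi,r)\le J(\pi_E,\hat r)-J(\pi,\hat r)+\epsilon T.\tag{2}$$
The left side is nonnegative, so the expert is $\epsilon T$-optimal for $\hat r$. Conversely, every maximizer of $J(\cdot,\hat r)$ is $\epsilon T$-optimal for the true reward. Note that (2) covers policies that go far from the demonstrations.

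**Estimation.** Find $\hat\theta$ such that
$$\|\hat\theta-\theta_E\|_{\mathcal I}\le\epsilon,\qquad\text{where }\|v\|_{\mathcal I}^2=\mathbb E_{\rho_E}\big[\mathrm{Adv}_{\langle v,\phi\rangle}(s,a)^2\big].\tag{3}$$
Here $\mathrm{Adv}_g$ is the ordinary advantage function of $\pi_E$ for reward $g$, and $\mathcal I$ is the Fisher information of the expert's choices. If $\mathcal I\succeq\sigma^2I$, then (3) bounds the reward error by $\epsilon/\sigma$ everywhere, so the estimate transfers to any dynamics. We do not assume that $\mathcal I$ is invertible.

### 3.2 Environments with Short Cycles

**Assumption 3.1 (Short Cycles).** Each state $s$ comes with a cycle $s=x_0,x_1,\dots,x_k=s$, where $1\le k\le\ell$, and signed weights $w_i\in\mathbb R^A$ with $\|w_i\|_1\le W$. Local queries reveal these. For every $i<k$:

- **(C1) By accident.** $P(x_{i+1}|x_i,a)\ge\lambda>0$ for every action $a$.
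- **(C2) On purpose.** $\sum_aw_i(a)P(\cdot|x_i,a)$ is the point mass at $x_{i+1}$, and $\pi_E(a|x_i)\ge\kappa_0>0$ whenever $w_i(a)\neq0$.

In two natural families, the assumption follows from the dynamics alone.

A *reversible environment with tremble $p$* has deterministic moves, each of which can be undone by some move. With probability $p$, the chosen move is replaced by a uniformly random one. This is the noise model in the experiments of Swamy et al. (2023). Mazes, Rubik's cubes and sliding-block puzzles are all reversible.

A *waiting environment with failure rate $\lambda$* has an action that keeps the state fixed, and every action leaves the state unchanged with probability at least $\lambda$. Its dynamics are otherwise arbitrary.

**Lemma 3.2 (Examples).** *A waiting environment satisfies Assumption 3.1 with $\ell=W=1$ and $\kappa_0=e^{-2B}/A$. A reversible environment with $0<p<1/2$ satisfies it with $\ell=2$, $W=3$ and $\lambda=p/A$. In the latter, every action has expert probability at least $e^{-\beta}$, where*
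$$\beta=\frac{4B+2\log A}{1-2p}.$$
[Proof: A.1]

Short cycles do not make it easy to act well.

**Theorem 3.3 (Policy Learning Lower Bound).** *Let $T$ be sufficiently large and $N$ arbitrary. Consider any agent that is given $\theta_E$ and $N$ demonstrations, and makes at most $2^{T/5}$ local queries during training and execution. On some reversible environment with $A=B=4$ and $p=1/8$, its policy satisfies*
$$J(\pi_E,r)-\mathbb E\,J(\pi,r)\ge T/2.$$
[Proof: A.2]

An efficient method can therefore neither plan nor clone the expert.

### 3.3 Method: Regression on Laps

We first eliminate the value function. Using the cycle of $s$, define
$$\mathsf Gf(s)=\frac1{1-\gamma^k}\sum_{i<k}\gamma^i\sum_aw_i(a)f(x_i,a),\qquad\mathsf Cf=f+\mathsf D\mathsf Gf,\qquad\psi=\mathsf C\phi.$$
One local query evaluates $\psi(s,a)$ and $\mathsf Cr_0(s,a)$.

**Lemma 3.4 (Local Identity).** *The coefficients of $\mathsf G$ have total absolute value at most $TW$, and those of $\mathsf C$ at most $3TW$. At every state-action pair,*
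$$y:=\langle\theta_E,\psi\rangle=\log\pi_E+\mathsf D\mathsf G\log\pi_E-\mathsf Cr_0.\tag{4}$$
[Proof: A.3]

Equation (4) is a linear regression whose response we cannot observe. However, each accidental lap around a cycle gives a fresh draw of the expert's actions on it. A run of $n$ laps thus gives an unbiased estimate of a monomial of degree $n$ in the action probabilities. Such runs are exponentially rare in $n$, so the degree must be small.

Let $\kappa\ge0$ be a known lower bound on all of the expert's action probabilities. Approximating the logarithm on $[\kappa,1]$ by a polynomial takes degree polynomial in $1/\kappa$, which is too large when some actions are rare. But (4) holds at each pair separately, so we may multiply it by a positive weight, even an unknown one. We therefore use a *rational* approximation and clear its denominator. The next definition records what this gives.

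**Definition 3.5 (Sketch).** A $(\zeta,\Gamma)$-sketch consists of functions $\omega(s,a)\in[0,\Gamma]$ and $\tilde y(s,a)$, both unknown to the learner, with two properties.

1. From an expert trajectory started at $s$ and one local query, the learner can compute $X_a,Y_a\in[-\Gamma,\Gamma]$ for each $a$, with
$$\mathbb EX_a=\pi_E(a|s)\,\omega(s,a),\qquad\mathbb EY_a=\pi_E(a|s)\,\omega(s,a)\,\tilde y(s,a).$$
2. For every set $\Omega$ of pairs, with $M(\Omega)=\mathbb E_{\rho_E}[\omega\mathbf 1_\Omega]$,
$$\rho_E(\Omega)\le M(\Omega)+\zeta,\qquad\mathbb E_{\rho_E}\big[\omega\mathbf 1_\Omega(\tilde y-y)^2\big]\le2\zeta^2M(\Omega)+2\zeta^3.$$

Below, $C$ denotes constants that depend only on $A,B,\ell,\lambda,W,\kappa_0$.

**Lemma 3.6 (Sketches from Laps).** *Let $0<\zeta\le1/2$. Under Assumption 3.1 there is a sketch with*
$$\log\Gamma\le C\log^2\!\big(1/\max\{\kappa,\zeta\}\big)\log(T/\zeta).$$
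*In a reversible environment with $0<p<1/2$ there is one with*
$$\log\Gamma=O\big(A^2\beta(\beta+\log(1/p))\log(T\beta/\zeta)\big).$$
[Proof: A.4]

The weights can distort the data by a factor $\Gamma$, which far exceeds $1/\zeta$. A single least-squares fit could therefore be very inaccurate on pairs of low weight. `LAPS` (Learning from Accidental Passes through a State) repeatedly sets aside the pairs on which its fit is reliable and refits on the rest. Each round halves a bound on the remaining weight.

> **Algorithm 1: `LAPS`**
>
> **Input:** demonstrations, a $(\zeta,\Gamma)$-sketch, batch size $n$.
>
> Set $K=\lceil\log_2(\Gamma/\zeta)\rceil$, $M_j=2^{K-j}\zeta$ and $\tau=\zeta^3/(16B^2)$. Let $\Omega_0$ contain all pairs.
>
> **For** $j=0,\dots,K-1$:
>
> 1. Take $n$ fresh demonstrations. In each, pick time $t$ with probability $(1-\gamma)\gamma^t$, put $s=s_t$, and compute $X_a,Y_a$ from the suffix.
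> 2. With averages taken over the batch, set
> $$\Lambda_j=2\tau I+\operatorname{avg}\sum_{a:(s,a)\in\Omega_j}X_a\psi\psi^\top,\qquad\theta_j=\Lambda_j^{-1}\operatorname{avg}\sum_{a:(s,a)\in\Omega_j}Y_a\psi.$$
> 3. Set $\nu_j=\sqrt{M_j}\,\|\psi\|_{\Lambda_j^{-1}}$ and $\Omega_{j+1}=\Omega_j\cap\{\nu_j>\sqrt{2d}\}$.
>
> **Return** the reward
> $$\hat r=r_0+\max\Big\{-3TWB,\ \max_j\big(\langle\theta_j,\psi\rangle-3\zeta\nu_j\big)\Big\}$$
> and any $\hat\theta$ with $\|\hat\theta\|\le2B$ and $\|\hat\theta-\theta_j\|_{\Lambda_j}\le4\zeta\sqrt{M_j}$ for all $j$.

With high probability, $\hat r$ lies below a shaped copy of $r$ everywhere and is close to it on the expert's distribution. This is how we obtain (2) without searching for policies that might exploit $\hat r$.

**Lemma 3.7 (`LAPS` Sample Complexity).** *Let $\epsilon,\delta\in(0,1/2)$ and $\zeta=\epsilon^2/(1040\,dB^2W^2T^4)$. Given a $(\zeta,\Gamma)$-sketch, `LAPS` achieves (2) and (3) with probability at least $1-\delta$, using $\mathrm{poly}(A,\Gamma,1/\zeta)\log(1/\delta)$ demonstrations.* [Proof: A.5]

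### 3.4 Guarantees

Substituting the two bounds of Lemma 3.6 into Lemma 3.7 proves our two upper bounds.

**Theorem 3.8 (`LAPS` Upper Bound).** *Let Assumption 3.1 hold, and put $\bar\kappa=\max\{\kappa,\epsilon/(dT)\}$. With probability at least $1-\delta$, `LAPS` achieves (2) and (3) from*
$$N=(dT/\epsilon)^{C\log^2(1/\bar\kappa)}\log(1/\delta)$$
*demonstrations and $N$ local queries. Its number of arithmetic operations is polynomial in $N$ and the size of the query answers.*

The bound is polynomial when $\kappa$ is constant. With $\kappa=0$, which allows catastrophic actions, it is $\exp(O(\log^3(dT/\epsilon)))\log(1/\delta)$.

**Theorem 3.9 (Polynomial-Time IRL in Reversible Environments).** *In every reversible environment with tremble $0<p<1/2$, `LAPS` achieves (2) and (3) with probability at least $1-\delta$. It uses at most*
$$(dT\beta/\epsilon)^{O(A^2\beta(\beta+\log(1/p)))}\log(1/\delta)$$
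*demonstrations, local queries and arithmetic operations.*

All three benefits of IRL are retained. The cost depends on the dimension of the reward class, with no policy class involved. The estimate transfers when $\mathcal I$ is well conditioned. The error in (2) is $\epsilon T$ when the expert's average reward is underestimated by $\epsilon$. Acting on $\hat r$ still takes one call to a planner, and Theorem 3.3 shows that such a search is unavoidable.

## 4. The Price of Not Planning

The exponent in Theorem 3.8 might look like an artifact of rational approximation. In fact, no learner can improve it without exponential search.

**Theorem 4.1 (Reward Recovery Lower Bound).** *Let $1/T\le\kappa\le e^{-11}$ and $\epsilon\le T^{-4}$. Consider waiting environments with $A=4$, $B=5$, $d=1$, $\lambda=1/4$ and $\pi_E\ge\kappa$. Suppose a learner makes at most $2^{T/5}$ local queries and achieves (3) with probability $3/4$ on each of them. Then it needs*
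$$N\ge\tfrac1{12}\,(1/\epsilon)^{\log^2(1/\kappa)/640}$$
*demonstrations.* [Proof: A.7]

In this range, Theorems 3.8 and 4.1 match up to the constant in the exponent. At $\kappa=1/T$ and $\epsilon=T^{-4}$, the optimal number of demonstrations is $\exp(\Theta(\log^3T))$.

With unlimited queries, the hard instances reduce to one-dimensional logistic regression with known offsets, for which $\mathrm{poly}(1/\kappa)/\epsilon^2$ demonstrations suffice. The larger exponent is thus due to the limit on planning.

Finally, neither condition in Assumption 3.1 can be dropped.

**Theorem 4.2 (One Condition Is Not Enough).** *There is an absolute constant $c_0>0$ such that the following holds for all large $T$. Consider either the environments satisfying (C2), or those satisfying (C1), with $d=1$, $A\le4$, $B=5$ and suitable constant cycle parameters. A learner that achieves (3) with $\epsilon=c_0/\sqrt T$ and probability $3/4$ throughout the class needs more than $2^{T/5}$ demonstrations or more than $2^{T/5}$ queries.* [Proof: A.8]

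## 5. Discussion

An expert's repeated choices reveal its reward even when its policy is out of computational reach. In reversible noisy environments this yields polynomial-time IRL. Under the general cycle condition it yields an estimator with the optimal exponent.

The results have limits. They assume a soft-optimal expert with a linear reward and locally known dynamics, so they do not subsume the policy guarantees of Swamy et al. (2023). The exponents are large, and we do not propose `LAPS` as a practical method. Our lower bounds on reward recovery concern estimation (3), and we have not proved them for rationalization (2).

Three questions remain open: the optimal exponent for reversible environments, the noiseless case $p=0$, and how far a rough policy estimate can reduce the degree of our polynomials.

## A. Proofs

### A.1 Proof of Lemma 3.2

In a waiting environment, use the cycle $s,s$ and put weight one on the waiting action. By (1),
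$$\log\pi_E(\text{wait}|s)=r(s,\text{wait})-(1-\gamma)V(s)\ge-2B-\log A.$$

In a reversible environment, let move $a$ take $s$ to $s'$, and let $\bar a$ undo it. Use the cycle $s,s',s$. Under every action, each move occurs with probability at least $p/A$, which gives (C1). The weights $w=(\delta_a-p\,\mathrm{Unif})/(1-p)$ produce the point mass at $s'$ and satisfy $\|w\|_1\le3$. The same holds for $\bar a$.

Applying $(1-p)w$ to (1) gives
$$\log\pi_E(a|s)-p\operatorname{avg}_b\log\pi_E(b|s)=r(s,a)-p\operatorname{avg}_br(s,b)+(1-p)\big(\gamma V(s')-V(s)\big).$$
Add the same identity for $(s',\bar a)$, and let $U=\max(-\log\pi_E)$. We get
$$\log\pi_E(a|s)+\log\pi_E(\bar a|s')\ge-2pU-2(1+p)B-2(1-p)(B+\log A).$$
Since $(s,a)$ is arbitrary and $\log\pi_E\le0$, it follows that $U\le2pU+4B+2\log A$. Hence $U\le\beta$. ∎

### A.2 Proof of Theorem 3.3

**Locks.** A *lock* is a complete binary tree of depth $H=\lfloor T/4\rfloor$ with actions left, right, back and wait. An impossible move leaves the state unchanged. An *empty* lock has zero reward. In a *full* lock, one uniformly random leaf, the *mark*, has $r_0=4$ under every action.

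All our lower bounds allow queries of radius two. Such a query sees at most four leaves. Suppose the positions of some marks are independent of the learner's input, and run the learner with those marks erased. Its queries in that run are independent of their positions. If it makes $Q$ queries, a union bound gives
$$\Pr[\text{the erased run differs from the true run}]\le4Q\,2^{-H}.\tag{5}$$

**The instance.** Take $L$ independent full locks with tremble $1/8$ and $\theta_E=0$. Start at a uniformly random root.

Consider the policy that heads for the mark and waits there. Its distance to the mark is dominated by a walk on the nonnegative integers that goes up with probability $1/8$ and otherwise goes down, holding at zero. This walk reaches zero at a time $t_*$ with $\mathbb Et_*=4H/3\le T/3$. At every later time it is at zero with probability at least its stationary value, $6/7$. Since $\mathbb E\gamma^{t_*}\ge1-\mathbb Et_*/T$,
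$$J(\pi_E,r)\ge4\cdot\tfrac67\cdot\tfrac23\,T>2.28\,T.$$

Now count the agent's first $\lceil3T\rceil$ steps as additional queries. Its test lock appears in a demonstration with probability at most $N/L$. By (5), it reaches the mark during these steps with probability at most
$$N/L+4(2^{T/5}+3T+2)\,2^{-H}.$$
For large $T$ and $L$, this is below $0.01$. Later rewards contribute at most $4e^{-3}T<0.2T$, and entropy contributes at most $T\log4<1.39T$. The agent's expected value is thus below $1.63T$. Averaging over the marks yields a fixed instance with gap at least $T/2$. ∎

### A.3 Proof of Lemma 3.4

The coefficient bounds follow from $\sum_{i<k}\gamma^i/(1-\gamma^k)=T$ and $1+2TW\le3TW$.

By (C2), each $w_i$ sums to one, and
$$\sum_aw_i(a)\,\mathsf D\Phi(x_i,a)=\gamma\Phi(x_{i+1})-\Phi(x_i).$$
The sum defining $\mathsf G$ therefore telescopes to $\mathsf G\mathsf D\Phi=-\Phi$, so $\mathsf C\mathsf D\Phi=0$. Applying $\mathsf C$ to (1) gives $\mathsf C\log\pi_E=\mathsf Cr$, which is (4). ∎

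### A.4 Proof of Lemma 3.6

For a polynomial $F$, let $|F|_1$ be the sum of the absolute values of its coefficients.

**Step 1: Unbiased estimates of polynomials.** Let $s=x_0,\dots,x_k=s$ be any closed walk satisfying (C1). For an expert trajectory started at $s$, an index $i<k$ and an action $b$, define the *lap statistic*
$$Z=\mathbf 1\{a_i=b\}\prod_{j<k}\frac{\mathbf 1\{s_{j+1}=x_{j+1}\}}{P(x_{j+1}|x_j,a_j)}.$$
The transition probabilities cancel in expectation, so $\mathbb EZ=\pi_E(b|x_i)$. Also $0\le Z\le\lambda^{-k}$, and $Z\ne0$ implies that the trajectory is back at $s$.

Multiply the statistics of consecutive laps, stopping at the first zero. By the Markov property, the mean of the product is the product of the corresponding probabilities. Hence a polynomial $F$ of degree $n$ in action probabilities on such walks, each of length at most $k$, has an unbiased estimator bounded by $\lambda^{-kn}|F|_1$.

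Write $x=\pi_E(a|s)$. We can also estimate $x^{n+1}\,\mathbb E_{s'\sim P(\cdot|s,a)}F_{s'}$, where $F_{s'}$ is a polynomial in the probabilities on the cycle of $s'$. Multiply three factors:

1. $n$ lap statistics for $x$;
2. the indicator that the next action is $a$;
3. the estimator of $F_{s'}$ computed from the rest of the trajectory, where $s'$ is the state reached.

**Step 2: A rational approximation of the logarithm.** For integers $h,m\ge1$ and $x\in(0,1]$, put
$$v_{-1}=\frac{1-x}2,\qquad v_j=\frac1{2(1+2^jx)}\quad(0\le j<h),\qquad v_h=\frac1{1+2^hx}.$$
The product $2\prod_{j=-1}^h(1-v_j)$ telescopes to $x$. Let $t_m(v)=-\sum_{n=1}^mv^n/n$, and define
$$R(x)=\log2+\sum_{j=-1}^ht_m(v_j),\qquad q(x)=\prod_{j=0}^h(1+2^jx)^m.$$
Then $q\ge1$ is increasing, and $qR$ is a polynomial of degree at most $m(h+2)$. Their coefficients satisfy
$$|q|_1=q(1)\le2^{m(h+1)^2},\qquad|qR|_1\le\big(1+m(h+2)\big)q(1).\tag{6}$$

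The error $|t_m(v)-\log(1-v)|$ is at most $2^{-m}$ for $0\le v\le1/2$, and at most $-\log(1-v)$ for all $0\le v<1$. Every $v_j$ is at most $1/2$, except for $v_h$ when $x<2^{-h}$. Using $\log(1+u)\le\sqrt u$, we obtain
$$|R(x)-\log x|\le(h+2)2^{-m}+\mathbf 1\{x<2^{-h}\}\sqrt{2^{-h}/x}.\tag{7}$$

**Step 3: The general sketch.** Choose
$$h=\Big\lceil\log_2\min\Big\{\frac1\kappa,\frac A{\zeta^3}\Big\}\Big\rceil,\qquad m=\Big\lceil\log_2\frac{2(h+2)}\zeta\Big\rceil,\qquad m_0=\Big\lceil\frac1{\kappa_0}\log\frac{4TW}{\kappa_0\zeta}\Big\rceil.$$
The polynomial $F_0(x)=t_{m_0}(1-x)$ has $|F_0|_1\le2^{m_0+1}$. On $[\kappa_0,1]$ it is within $e^{-\kappa_0m_0}/\kappa_0\le\zeta/(4TW)$ of the logarithm. With $x=\pi_E(a|s)$, set
$$\omega=\frac{q(x)}{q(2^{-h})},\qquad\tilde y=R(x)+\mathsf D\mathsf G[F_0\circ\pi_E]-\mathsf Cr_0.$$

Both $x\omega$ and $x\omega\tilde y$ are sums of terms covered by Step 1. By (6), property 1 holds with
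$$\Gamma=\lambda^{-\ell(m(h+2)+m_0+1)}\,2^{m(h+1)^2}\big(1+m(h+2)+2^{m_0+2}TW+3TWB\big).$$
This has the claimed size.

For property 2, call a pair *rare* if $x<2^{-h}$. By the choice of $h$, either there are no rare pairs or $A2^{-h}\le\zeta^3$. So rare pairs have $\rho_E$-mass at most $\zeta^3$. All other pairs have $\omega\ge1$, which gives the first inequality.

By (C2), $\mathsf G$ involves only probabilities of at least $\kappa_0$. Hence (4) and (7) give
$$|\tilde y-y|\le\zeta+\mathbf 1\{\text{rare}\}\sqrt{2^{-h}/x}.$$
Rare pairs have $\omega\le1$, and at each state $\sum_{a\text{ rare}}x\cdot2^{-h}/x\le\zeta^3$. Squaring and integrating gives the second inequality.

**Step 4: The reversible sketch.** In a reversible environment, (4) writes $y+\mathsf Cr_0$ as a known linear combination of at most $D=2A(A+1)$ logarithms $\log\pi_E(b|x')$. Its coefficients have total absolute value at most $9T$.

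Each state $x'$ involved is within two moves of $s$. It therefore lies on a closed walk through $s$ of length at most four that satisfies (C1) with $\lambda=p/A$. So Step 1 applies to all $D$ probabilities jointly.

Take $h=\lceil\beta/\log2\rceil$ and $m=\lceil\log_2(9T(h+2)/\zeta)\rceil$. Define $\tilde y$ by replacing each logarithm with $R$, and let $\omega$ be the product of $q$ over the $D$ probabilities. By Lemma 3.2 and (7), $|\tilde y-y|\le\zeta$. Since $\omega\ge1$, property 2 follows.

Both $x\omega$ and $x\omega\tilde y$ are polynomials of degree at most $Dm(h+2)+1$. Their coefficient norms are at most $9T(1+B+m(h+2))\,q(1)^D$. Property 1 thus holds with
$$\log\Gamma=O\big(Dm(h^2+h\log(A/p))\big).$$
Since $\log A\le\beta$, this is the claimed bound. ∎

### A.5 Proof of Lemma 3.7

All expectations below are under $\rho_E$. Let
$$\Sigma_j=\mathbb E[\omega\mathbf 1_{\Omega_j}\psi\psi^\top],\qquad b_j=\mathbb E[\omega\mathbf 1_{\Omega_j}\psi\tilde y].$$

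**Concentration.** Given the earlier rounds, the two averages in round $j$ are unbiased for $\Sigma_j$ and $b_j$. Their summands have norm at most $9A\Gamma T^2W^2$. Apply Hoeffding's inequality to each entry, with
$$n=O\big((dA\Gamma T^2W^2/\tau)^2\log(dK/\delta)\big).$$
With probability at least $1-\delta$, every average is then within $\tau$ of its mean in operator or Euclidean norm. The total $Kn$ has the claimed size. We work on this event, where
$$\Sigma_j+\tau I\preceq\Lambda_j\preceq\Sigma_j+3\tau I.$$

**The weight halves.** We have $M(\Omega_0)\le\Gamma\le M_0$. By Markov's inequality,
$$M(\Omega_{j+1})\le\frac{M_j}{2d}\operatorname{tr}(\Lambda_j^{-1}\Sigma_j)\le M_{j+1}.$$
Since $M_K=\zeta$, property 2 gives $\rho_E(\Omega_K)\le2\zeta$.

**Each fit is accurate.** Let $\hat b_j$ be the empirical version of $b_j$. Then
$$\Lambda_j(\theta_j-\theta_E)=(\hat b_j-b_j)+\mathbb E[\omega\mathbf 1_{\Omega_j}\psi(\tilde y-y)]-(\Lambda_j-\Sigma_j)\theta_E.$$
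In the norm $\|\cdot\|_{\Lambda_j^{-1}}$, the first and third terms sum to at most $(1+3B)\sqrt\tau\le\zeta^{3/2}$. By Cauchy–Schwarz, $\Sigma_j\preceq\Lambda_j$ and property 2, the second is at most $\sqrt{2\zeta^2M_j+2\zeta^3}$. As $M_j\ge\zeta$,
$$\|\theta_j-\theta_E\|_{\Lambda_j}\le3\zeta\sqrt{M_j}.\tag{8}$$
The convex set defining $\hat\theta$ therefore contains a ball of inverse-polynomial radius around $\theta_E$. The ellipsoid method finds a point of this set in polynomial time.

**The outputs are accurate.** Let $r'=r_0+y$, which differs from $r$ by a shaping term. Let $g=\langle\hat\theta-\theta_E,\psi\rangle$. By (8) and $|y|\le3TWB$, we have $\hat r\le r'$ everywhere.

Outside $\Omega_K$, some $\nu_j$ is at most $\sqrt{2d}$, so both $r'-\hat r$ and $|g|$ are at most $7\zeta\sqrt{2d}$. On $\Omega_K$, both are at most $9TWB$. Each therefore has mean square at most
$$98d\zeta^2+162\zeta(TWB)^2\le260\,\zeta d(TWB)^2=\frac{\epsilon^2}{4T^2}.\tag{9}$$

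It follows that $J(\pi,\hat r)\le J(\pi,r')$ for all $\pi$, and $J(\pi_E,\hat r)\ge J(\pi_E,r')-\epsilon T$. Shaping preserves differences in $J$, so (2) holds.

For (3), let $\mathsf P$ be the expert's transition operator on pairs. Since $\gamma^t\rho_E\mathsf P^t\le\rho_E$, Jensen's inequality gives $\|\mathsf P^tg\|\le\gamma^{-t/2}\|g\|$ in $L_2(\rho_E)$. Thus $Q_g=\sum_t\gamma^t\mathsf P^tg$ has norm at most $\|g\|/(1-\sqrt\gamma)\le2T\|g\|$.

The advantage is $Q_g$ minus its conditional mean given the state, so its norm is no larger. Shaping does not change advantages. By (9), $\|\hat\theta-\theta_E\|_{\mathcal I}=\|\mathrm{Adv}_g\|\le\epsilon$. ∎

### A.6 A Family of Hard Instances

**Two worlds.** We compare two random instances, called worlds, with different values of $\theta_E$ and the same transition graph. There are $L$ equally likely start states, each with an independent hidden parameter. At a start state, left and right each fail with probability $\lambda\in\{0,1/4\}$. Otherwise the action enters a uniformly random one of $L$ locks belonging to it. Lock types are independent, with probabilities set by the hidden parameter. Moves inside locks also fail with probability $\lambda$, and locks cannot be exited.

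Fix $T$ and $N$, and let $L\to\infty$. With probability tending to one, the demonstrations have distinct start states, and all type frequencies are within $L^{-1/3}$ of their means. The expert's policy is continuous in these frequencies. We may therefore compute with the means, at a cost of $o(1)$ in total variation.

The *record* of a demonstration is its trajectory together with the contents of the lock it enters. We omit the names of the start state and lock, which are uniform and independent of the rest. Let $\eta$ be the total variation distance between the limiting laws of one record in the two worlds.

By symmetry, the positions of marks in other locks are independent of the records. By (5), the learner's outputs in the two worlds differ in total variation by at most $N\eta+8\cdot2^{T/5-H}+o(1)$. For large $T$, a learner that identifies the world with probability $3/4-o(1)$ must therefore have
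$$N\eta\ge1/4.\tag{10}$$

**The basic instance.** Let $\phi=1$ for action left at a start state, and $\phi=0$ elsewhere. At start states $r_0=0$, and both back and wait keep the state fixed.

The root of an empty lock has value $T\log4$. In a full lock the mark can be reached in expected time at most $T/3$, so its root has value at least $8T/3$. The difference $\Delta$ between the two values is at least $T$ and does not depend on $\theta_E$. Let $\bar V$ be their average, and put $c=\gamma(1-\lambda)\Delta\ge T/2$.

Given a hidden parameter $x\in(0,1)$, make the locks behind left and right full with probabilities
$$v_{\rm left}=\frac12+\frac{\log x-\theta_E}{c},\qquad v_{\rm right}=\frac12+\frac{\log(1-x)}{c}.\tag{11}$$
These lie in $[0,1]$ for all parameters used below.

Let $V$ be the value of the start state. By (1), the expert chooses left with probability $\xi x$ and right with probability $\xi(1-x)$, where
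$$\xi=e^{\gamma(1-\lambda)\bar V-(1-\gamma\lambda)V},\qquad\xi+2e^{-V/T}=1.$$
These equations determine $V$ and $\xi$ independently of $x$ and $\theta_E$. Since $\xi\le1$, we have $V\ge\bar V/2\ge T(\log2+1/4)$. Hence $\xi\ge1-e^{-1/4}>0.22$.

A record thus depends on the world only through its *outcome*: the sequence of left and right attempts at the start state, and the type of lock entered.

**Action probabilities and information.** Inside a lock, adding (1) for a move and its reverse shows that every action has probability at least $e^{-2(4+\log4)}>e^{-11}$. The same bound holds for waiting at a start state.

At a start state, $Q_\phi(s,\text{left})-Q_\phi(s,\text{right})=1$. Start states have total $\rho_E$-mass at least $1/T$. So if all action probabilities are at least $\kappa$,
$$\mathcal I\ge\kappa/(2T).\tag{12}$$

### A.7 Proof of Theorem 4.1

In this subsection, $\pi$ without a subscript is the circle constant. Use the basic instance with $\lambda=1/4$, and put
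$$u=\sqrt\epsilon,\qquad\alpha=\tfrac12\big(\log(1/\kappa)-3\big)\ge4,\qquad\sigma=\frac{\log(1/u)}{4\pi^2}.$$
The worlds have $\theta_E=0$ and $\theta_E=u$. Write $x=e^z$, where $z$ lies in the interval $I=[-1-2\alpha,-1]$ with midpoint $z_0$.

All action probabilities exceed $\kappa$, because $0.22\,e^{-1-2\alpha}>\kappa$. By (12), guarantee (3) implies $|\hat\theta-\theta_E|\le\sqrt2\,T\epsilon<u/2$. A successful learner thus identifies the world, and it remains to bound $\eta$.

**The two priors.** Let $g(z)=Z_0^{-1}e^{-\sigma(z-z_0)^2}$, normalized to be a density on $I$. Note that $Z_0\ge2e^{-\sigma}$. In the first world $z$ has density $g$. In the second it has density
$$g_1(z)=g(z)-\frac u{2\pi}\operatorname{Im}g(z+2\pi i)=g(z)\Big(1+\frac{\sin(4\pi\sigma(z-z_0))}{2\pi}\Big).$$
This is positive, and it integrates to one because the perturbation is odd about $z_0$.

**The likelihood.** A sequence of $n$ attempts, $j$ of them left, has probability
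$$\lambda^{n-1}(1-\lambda)\,e^{jz}(1-e^z)^{n-j}.$$
To get the probability of an outcome $o$, multiply by the type probability from (11). The result has the form
$$f_o^\theta(z)=F_o(z)+(z-\theta)G_o(z).$$
The functions $F_o$ and $G_o$ are holomorphic on $\operatorname{Re}z<0$, real on the real axis, and $2\pi i$-periodic.

Suppose $\operatorname{Re}z\in I$ and $|\operatorname{Im}z|\le2\pi$. Then $|e^z|+|1-e^z|\le1+2/e$. Both $|z-u|$ and $|\log(1-e^z)|$ are at most $2\alpha+9\le c/2$, so each type factor has modulus at most one. Therefore
$$\sum_o|f_o^u(z)|\le2\sum_{n\ge1}\tfrac34\,4^{1-n}(1+2/e)^n\le6.\tag{13}$$

**Shifting the contour.** Integrate $f_o^u(w-2\pi i)\,g(w)$ around the rectangle with horizontal sides $I$ and $I+2\pi i$. This gives
$$\int_If_o^u(z)\,g(z+2\pi i)\,dz=\int_I\big(f_o^u(z)-2\pi i\,G_o(z)\big)g(z)\,dz+E_o,$$
where $E_o$ comes from the two vertical sides. On these sides $|g|\le e^{-\sigma\alpha^2}/(uZ_0)$. By (13),
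$$\sum_o|E_o|\le\frac{24\pi\,e^{-\sigma\alpha^2}}{uZ_0}.$$

Take imaginary parts and use $f_o^u+uG_o=f_o^0$. We obtain
$$\int_If_o^u\,g_1=\int_If_o^0\,g-\frac u{2\pi}\operatorname{Im}E_o.$$
The two integrals are the probabilities of $o$ in the two worlds. Hence
$$\eta\le\frac{6e^{-\sigma\alpha^2}}{Z_0}\le3e^{-\sigma(\alpha^2-1)}=3\,\epsilon^{(\alpha^2-1)/(8\pi^2)}.$$

Finally, $\alpha\ge\frac4{11}\log(1/\kappa)$ and $\alpha^2-1\ge\frac{15}{16}\alpha^2$. The last exponent is therefore at least $\log^2(1/\kappa)/640$, and (10) gives the theorem. ∎

A learner with unlimited queries can read off $v_{\rm left}$ and $v_{\rm right}$ at each start state. The log-odds of left against right are $\theta_E+c(v_{\rm left}-v_{\rm right})$, which is the logistic regression mentioned in Section 4.

### A.8 Proof of Theorem 4.2

**(C2) alone.** Use the basic instance with $\lambda=0$. The waiting action gives (C2).

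The functions $1$, $x$, $(1-x)\log(1-x)$ and $x\log x$ are linearly independent on $[1/4,3/4]$. So there are two fixed, finitely supported distributions on this interval whose means agree on the first three functions and differ on the fourth. Write $\mathbb E_0$ and $\mathbb E_1$ for these means. Draw $x$ from the respective distributions in the two worlds, with $\theta_E=0$ and
$$\theta_E=u:=\frac{\mathbb E_1[x\log x]-\mathbb E_0[x\log x]}{\mathbb E_0[x]}.$$
Here $u$ is an absolute constant with $0<|u|\le1$.

There is exactly one attempt. By (11), the four outcomes have probabilities
$$\mathbb E\Big[x\Big(\tfrac12\pm\tfrac{\log x-\theta_E}{c}\Big)\Big],\qquad\mathbb E\Big[(1-x)\Big(\tfrac12\pm\tfrac{\log(1-x)}{c}\Big)\Big].$$
These agree in the two worlds, so $\eta=0$. By (12), $\mathcal I\ge e^{-11}/(2T)$. For small $c_0$, a successful learner would identify the world, contradicting (10).

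**(C1) alone.** Take $\lambda=1/4$ and keep only the actions left and right, so that leaves are absorbing. Start states have $r_0=\phi=0$. Locks now have three types: $+$, $-$ and empty. The mark of a lock of type $\pm$ has $r_0=4$ and $\phi=\pm1$. The worlds have $\theta_E=1$ and $\theta_E=-1$.

A node with no mark below it has value $T\log2$. A node on the path to a mark has value at least $3\cdot\frac23T\ge T\log2+T$. At each step on that path, the expert therefore picks the wrong action with probability at most $e^{-T/2}$. Its trajectory in the lock is within $(T/3)e^{-T/2}$ in total variation of one that never errs. The law of the latter does not depend on the world.

Let $\Delta_\pm\in[T,5T]$ be the root value of type $\pm$ minus that of an empty lock. Let $D_\pm$ be the expert's expected discounted time at the mark. Entropy contributes at most $T\log2$, so $\Delta_\pm\le5D_\pm$.

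Behind right, the three types have probability $1/3$ each. Behind left, their probabilities in the order $(+,-,\text{empty})$ are
$$\Big(\tfrac13,\tfrac13,\tfrac13\Big)+\frac{\chi}{15T}\big(\Delta_-,\,-\Delta_+,\,\Delta_+-\Delta_-\big),$$
where the hidden parameter $\chi$ is a uniform sign.

The perturbation leaves the mean value unchanged, so the expert chooses uniformly at start states. After averaging over $\chi$, the type entered is uniform and independent of those choices. Hence $\eta\le Te^{-T/2}$.

On the other hand, at each start state,
$$|Q_\phi(s,\text{left})-Q_\phi(s,\text{right})|=\gamma(1-\lambda)\,\frac{\Delta_-D_++\Delta_+D_-}{15T}\ge\frac T{75}.$$
So $\mathcal I=\Omega(T)$, and a successful learner identifies the world. By (10), it needs $N\ge e^{T/2}/(4T)>2^{T/5}$ demonstrations. ∎
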